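# Synthetic Data Generation for Monotone Markov Curves: Two-Date Stability and the Minimax Wasserstein Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for training on synthetic curves assume that the generator has a polynomially small Wasserstein error. We prove that such a generator exists under a shape constraint. The curves take values in $[0,1]$, are recorded without noise at $T+1$ dates and are Markov, and each of two consecutive values is stochastically increasing in the other. No smoothness, stationarity or mixing is assumed, and jumps are allowed. For two such laws, we bound the Wasserstein distance with $L^1$ cost by the $2/3$ power of a discrepancy between two-date marginals, up to logarithmic factors. It follows that a minimum-distance generator trained on $n$ curves has error $n^{-1/(3p)}$ for the $L^p$ cost, up to powers of $\log(nT)$. No generator has a better exponent on grids with $T\ge Cn^{2/3}$. The rate carries over to stable downstream learners at every synthetic volume and class allocation. We do not give an efficient algorithm for fitting the generator.

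*Keywords:* Functional data analysis; Minimax rate; Stochastic monotonicity; Synthetic data augmentation; Wasserstein distance.

## 1 Introduction

When curves are expensive, one may fit a generator to a small sample and train downstream procedures on its output. Shen, Liu and Shen (2024) and Tian and Shen (2026) bound the resulting risk in terms of the generation error. Qi, Dai and Zhu (2026) develop this theory for functional data, using the Wasserstein-1 distance. They certify a gain when the generation error falls polynomially in the sample size and faster than the learner's risk. That rate is an assumption, and they leave its derivation for future work.

The assumption is demanding. In function space the empirical law typically converges logarithmically (Lei, 2020), and for Itô processes the sharp rate is $(\log n)^{-1/2}$ (He and Yuan, 2026). A generator with polynomial error must therefore be far closer to the truth than the sample on which it was trained.

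Markov structure is a natural source of such a gain. For Markov laws with Lipschitz kernels, Backhoff et al. (2022) obtain rates in the stronger adapted Wasserstein distance. Their exponent is free of the number of dates, but their constant depends on it. Shape constraints can replace smoothness for a single transition: see Mösching and Dümbgen (2020) and Henzi, Ziegel and Gneiting (2021) for stochastic monotonicity, and Hütter et al. (2020) for total positivity. However, adding up $T$ isotonic errors gives a bound of order $Tn^{-1/3}$, which is empty on a fine grid. Copula Markov models such as those of Chen and Fan (2006) instead take the dependence to be parametric and stationary.

This paper asks whether a shape constraint suffices to generate whole curves on a fine grid, and at what rate. There are two difficulties. First, errors accumulate along the curve. We cancel them by comparing two laws at all dyadic time scales, in the spirit of the sewing lemma (Gubinelli, 2004). Second, a monotone chain can remember a tiny perturbation for a long time. We erase this memory, in the proof only, by occasional resampling. The cost is controlled because the dual chain of Siegmund (1976) is a bounded martingale on the quantile scale.

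We make three contributions.

(i) *Stability theory.* For scalar Markov laws that are monotone in both time directions, two-date marginals control the law of the whole curve with exponent $2/3$. The grid enters only through logarithms.

(ii) *Generation rate.* In this class, on grids with $T\ge Cn^{2/3}$, the minimax error is $n^{-1/3}$ for the $L^1$ cost and $n^{-1/6}$ for the $L^2$ cost, up to powers of $\log(nT)$. Without monotonicity it is bounded away from zero.

(iii) *Volume and allocation.* For this class we obtain downstream guarantees with no assumption on the generation error and no sample splitting.

Section 2 defines the model and the generator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Methodology

### 2.1 Monotone Markov Curves

**Setting.** A curve is a vector $X=(X_0,\dots,X_T)\in[0,1]^{T+1}$, with $T\ge1$. We observe $n\ge2$ independent curves with law $F$ and write $F_n$ for their empirical law. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

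**Assumption 2.1.** $X$ is a Markov chain, not necessarily homogeneous. For each $t<T$, the law of $X_{t+1}$ given $X_t=x$ and the law of $X_t$ given $X_{t+1}=x$ both have versions that are stochastically nondecreasing in $x$.

Let $\mathcal M_T$ be the class of these laws. The assumption is stochastic monotonicity (Daley, 1968) in both time directions. For continuous marginals, it says that the copulas of consecutive values are conditionally increasing (Müller and Scarsini, 2001).

**Examples.** Totally positive transitions of order two qualify, and hence so do scalar diffusions sampled on a grid (Karlin and McGregor, 1959). Gaussian copulas with nonnegative correlation, the comonotone copula and all mixtures of admissible copulas also qualify. Mixtures give curves that rest and then jump, and they need not be totally positive. The marginals are arbitrary, and the copula may change at every date.

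### 2.2 The Two-Date Generator

For laws $P,Q$ on $[0,1]^{T+1}$, define
$$\Delta(P,Q)=\max_{s<t}\ \sup_{A,B}\Big|\sqrt{P(X_s\in A,X_t\in B)}-\sqrt{Q(X_s\in A,X_t\in B)}\Big|,$$
where $A$ and $B$ range over intervals. The generator is any $\widetilde F\in\mathcal M_T$ such that
$$\Delta(\widetilde F,F_n)\le\inf_{Q\in\mathcal M_T}\Delta(Q,F_n)+1/n.\tag{1}$$
Synthetic curves are independent runs of this chain. There is no tuning parameter.

Both $\mathcal M_T$ and $\Delta$ are invariant under increasing homeomorphisms of $[0,1]$ applied date by date. Up to such maps there are only finitely many samples. One choice for each, transported by piecewise linear maps, makes $\widetilde F$ measurable.

## 3 Theoretical Results

For $1\le p<\infty$, let $\|x\|_p^p=(T+1)^{-1}\sum_t|x_t|^p$. The Wasserstein-1 distance with this cost is
$$W^{(p)}(P,Q)=\inf\{\mathbb E\|X-X'\|_p: X\sim P,\ X'\sim Q\}.$$
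The case $p=2$ is the grid version of the distance used by Qi, Dai and Zhu (2026).

### 3.1 Two Dates Control the Whole Curve

**Theorem 3.1.** *Let $P,Q\in\mathcal M_T$ and $0<\Delta\le1$. If $\Delta(P,Q)\le\Delta$, then*
$$W^{(1)}(P,Q)\le C\,\Delta^{2/3}\log^5(2T/\Delta).$$

Consecutive pairs identify a Markov law, but errors in them can accumulate. The theorem shows that matching pairs at all lags prevents this, simultaneously for every Lipschitz functional of the curve.

### 3.2 The Minimax Generation Rate

Put $\varepsilon_n=Cn^{-1/3}\log^6(nT)$, with $C$ sufficiently large.

**Theorem 3.2.** *Under Assumption 2.1, the generator (1) satisfies*
$$W^{(p)}(\widetilde F,F)\le\varepsilon_n^{1/p}\qquad(1\le p<\infty),$$
*both in expectation and with probability at least $1-1/n$.*

**Theorem 3.3.** *The infima below are over all generators $\widehat F$ trained on $n$ curves.*

**(a) Optimality.** *If $T\ge Cn^{2/3}$, then for every $1\le p<\infty$,*
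$$\inf_{\widehat F}\sup_{F\in\mathcal M_T}\mathbb E\,W^{(p)}(\widehat F,F)\ge c\,n^{-1/(3p)}.$$
*For $p=1$ this already holds when $T\ge Cn^{1/3}$, even among laws with $\mathbb E\sum_t|X_{t+1}-X_t|\le1$.*

**(b) The Markov property alone is insufficient.** *If $T\ge C\log n$, then*
$$\inf_{\widehat F}\sup_{F\text{ Markov}}\mathbb E\,W^{(1)}(\widehat F,F)\ge c.$$

Part (a) also shows that the exponent $2/3$ in Theorem 3.1 cannot be increased. The cube root arises because a single jump has three coordinates: its date, its origin and its destination.

**Remark 3.1.** The real sample has no comparable guarantee. Independent fair bits have a law in $\mathcal M_T$. By Hoeffding's inequality, the empirical law of any $m\le e^{(T+1)/8}/2$ such curves is at distance at least $1/8$ from it.

**Remark 3.2.** For any other generator $G$, including a diffusion model trained on the same data, $W^{(p)}(G,\widetilde F)$ estimates $W^{(p)}(G,F)$ with expected error at most $\varepsilon_n^{1/p}$. Under Assumption 2.1, the generation error is thus statistically estimable.

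### 3.3 Volume and Allocation

Suppose that class $k$ has $n_k\ge2$ real curves with law $F_k\in\mathcal M_T$. Fit (1) within each class, draw $m_k$ synthetic curves, and put $m=\sum_km_k$.

Let $g$ be the risk of a learner as a function of its $m$ training curves. Write $R_{\rm syn}$ for its mean on the synthetic curves, given the real data. Write $R_{\rm raw}$ for its mean on fresh real curves with the same class counts.

**Corollary 3.1.**

**(a) Replacement.** *If $g$ is $L/m$-Lipschitz in each curve for $\|\cdot\|_p$, then*
$$\mathbb E|R_{\rm syn}-R_{\rm raw}|\le L\sum_k\frac{m_k}m\,\varepsilon_{n_k}^{1/p}.$$

**(b) Augmentation.** *Let every loss $\ell(\theta,k,\cdot)$ be $L$-Lipschitz for $\|\cdot\|_p$, and let $R(\theta)=\sum_kq_k\mathbb E_{F_k}\ell(\theta,k,X)$. Choose the volumes so that $n_k+m_k=q_kM$, where $M$ is the total number of curves. If $\widehat\theta$ minimizes the average loss over all real and synthetic curves, then*
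$$\mathbb ER(\widehat\theta)-\inf_\theta R(\theta)\le\frac2M\sum_k\Big[n_kD_k(n_k)+m_k\big\{D_k(m_k)+L\varepsilon_{n_k}^{1/p}\big\}\Big].$$
*Here $D_k(j)$ is the expected supremum over $\theta$ of the absolute error of the empirical risk on $j$ real curves of class $k$.*

Part (a) combines Theorem 3.2 with the transfer argument of Qi, Dai and Zhu (2026, Theorem 3.2). Suppose there is one class and $R_{\rm raw}(m)=R_\infty+C_\theta m^{-\alpha}$. Then any volume $m\ge2^{1/\alpha}n$ beats the real sample in expectation once $L\varepsilon_n^{1/p}<C_\theta n^{-\alpha}/2$. With fixed constants and $T$ polynomial in $n$, this holds for large $n$ whenever $\alpha<1/(3p)$.

Part (b) uses the balancing allocation of Tian and Shen (2026). As $M\to\infty$, the bound tends to $2L\sum_kq_k\varepsilon_{n_k}^{1/p}$, however rich the class of losses is. The richness affects only the synthetic volume required, which can be exponential in $T$.

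## 4 Discussion

For monotone Markov curves, the polynomial generation rate assumed in augmentation theory can be proved, and its best exponent is now known.

Several restrictions remain. The curves are scalar and recorded without noise, and the proof uses monotonicity in both time directions. We do not know whether forward monotonicity alone gives the same rate. The logarithmic factors have not been optimized. Finally, (1) is a nonconvex problem, and it is open whether an efficient algorithm or a trained diffusion model attains the rate.

## References

Backhoff, J., Bartl, D., Beiglböck, M. and Wiesel, J. (2022). Estimating processes in adapted Wasserstein distance. *Ann. Appl. Probab.* 32.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Chen, X. and Fan, Y. (2006). Estimation of copula-based semiparametric time series models. *J. Econometrics* 130.

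Daley, D. J. (1968). Stochastically monotone Markov chains. *Z. Wahrsch. Verw. Gebiete* 10.

Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.

Gubinelli, M. (2004). Controlling rough paths. *J. Funct. Anal.* 216.

He, X. and Yuan, F. (2026). Sharp functional quantization and empirical Wasserstein rates for Itô processes. arXiv:2608.07879.

Henzi, A., Ziegel, J. F. and Gneiting, T. (2021). Isotonic distributional regression. *J. R. Stat. Soc. B* 83.

Hütter, J.-C., Mao, C., Rigollet, P. and Robeva, E. (2020). Optimal rates for estimation of two-dimensional totally positive distributions. arXiv:2006.07727.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.* 9.

Lei, J. (2020). Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli* 26.

Mösching, A. and Dümbgen, L. (2020). Monotone least squares and isotonic quantiles. *Electron. J. Stat.* 14.

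Müller, A. and Scarsini, M. (2001). Stochastic comparison of random vectors with a common copula. *Math. Oper. Res.* 26.

Qi, Y., Dai, W. and Zhu, X. (2026). Synthetic data augmentation for functional data: Wasserstein risk bounds and diffusion-based conditional generation. arXiv:2610.34120.

Shen, X., Liu, Y. and Shen, R. (2024). Boosting data analytics with synthetic volume expansion. arXiv:2310.17848.

Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Ann. Probab.* 4.

Tian, X. and Shen, X. (2026). Conditional data synthesis augmentation.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

## Overview of the appendices

Appendix A proves two auxiliary lemmas. Appendix B proves Theorem 3.1. Appendix C proves the remaining results in the order of the main text.

## A Auxiliary Results

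A kernel between totally ordered sets is *monotone* if it maps nondecreasing functions to nondecreasing functions. If monotone kernels are run through their quantile functions with common uniforms, the path is nondecreasing in its starting state. We call this the quantile coupling.

A function $\psi$ of a path is *dominated* by nondecreasing functions $(f_t)$ if
$$|\psi(x)-\psi(x')|\le\sum_t|f_t(x_t)-f_t(x'_t)|.$$
Fix the path before date $t$, and let it follow monotone kernels afterwards. The quantile coupling gives
$$\big|\mathbb E[\psi\mid X_t=y]-\mathbb E[\psi\mid X_t=y']\big|\le|M_t(y)-M_t(y')|,\qquad M_t(y)=\mathbb E\Big[\sum_{r\ge t}f_r(X_r)\Bigm|X_t=y\Big].\tag{A.1}$$

In the rest of this appendix, the state spaces $E_t$ are finite and totally ordered.

### A.1 From Rectangles to Test Functions

The first lemma is a form of the dyadic argument of Dudley (1969).

**Lemma A.1.** *Let $\nu,\nu'$ be laws on $E_s\times E_t$ with $|\sqrt\nu-\sqrt{\nu'}|\le\Delta\le1$ on all rectangles. On a rectangle $R$, suppose that $|g|\le V$ and that $g$ is dominated by two functions of oscillation at most $V$. Then*
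$$\Big|\int_Rg\,d(\nu-\nu')\Big|\le CV\Delta\log(2/\Delta)\big(\sqrt{\nu(R)}+\sqrt{\nu'(R)}\big).$$

*Proof.* Divide the range of each dominating function into $2^k$ equal parts. This gives nested partitions of $R$ into at most $4^k$ rectangles. On each rectangle, let $g_k$ be one of the values of $g$ there, and put $g_{-1}=0$. Then $|g_k-g_{k-1}|\le4V2^{-k}$.

By Cauchy–Schwarz, the sum of $|\nu-\nu'|$ over the $k$th partition is at most $2^k\Delta(\sqrt{\nu(R)}+\sqrt{\nu'(R)})$. Sum over $k$ until $2^{-k}\le\Delta$, and bound the remainder using $|g-g_k|\le2V2^{-k}$. ∎

### A.2 Resampling a Monotone Chain

Let $P$ be a chain that is monotone in both directions, with marginals $P_t$ and kernels $P_{s,t}$.

A *cut* $e$ is an upper set of $E_t$, and its *position* is $z(e)=P(X_t\notin e)$. A cut is *proper* if it is neither empty nor all of $E_t$. Write $\nabla f(e)$ for the increment of $f$ across a proper cut. For nonnegative weights $\beta$ on proper cuts, $\|\beta\|$ is their sum, and $\beta(Y)$ is the sum over cuts that separate two states of $Y$.

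If $K$ is monotone, then $K\mathbf 1_e$ is nondecreasing with values in $[0,1]$. Hence $K\mathbf 1_e=\sum_{e'}\widehat K(e,e')\mathbf 1_{e'}$ for a unique Markov kernel $\widehat K$ on cuts, the Siegmund dual. It runs backwards in time, improper cuts are absorbing, and
$$\nabla(Kf)=(\nabla f)\widehat K\quad\text{on proper cuts.}\tag{A.2}$$
If $K$ carries $P_s$ to $P_t$, then integrating the definition shows that $\widehat K$ preserves the expected position.

For a date interval $I=[s,t]$ and a cut $e$ at date $t$, let $v_I(e)$ be the supremum of zero and the quantities
$$4\kappa P(X_r\notin e',X_t\in e)\ \text{ with }z(e')\le z(e)-\kappa,$$
$$4\kappa P(X_r\in e',X_t\notin e)\ \text{ with }z(e')\ge z(e)+\kappa.$$
The supremum is over $\kappa>0$, dates $r\in I$ and cuts $e'$ at date $r$.

**Lemma A.2.** *Let $f_t$ be nondecreasing, with $\sum_t\operatorname{osc}f_t\le\Lambda$. Take finitely many intervals $Y_i\subset E_{t_i}$, with $t_i\ge1$, and positive numbers $a_i,q_i,\rho_i$. Suppose that $\sum_{i:t_i=t}q_i\le1$ for each $t$, and that the $a_i$ take at most $N_0$ values.*

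*There are monotone kernels $R_t$ preserving $P_t$, and weights $\mu_t,\beta_t^a$ on proper cuts, such that the chain $P'$ with kernels $P_{t-1,t}R_t$ has the following properties.*

*(a) Let $\psi$ be dominated by $(f_t)$. In a process that follows $P'$ after date $t$, omitting $R_t$ changes $\mathbb E\psi$ by at most*
$$\sum_{i:t_i=t}q_i\rho_i\Pr(\text{the input of }R_t\text{ is in }Y_i).$$

*(b) If $\gamma(x_t,\dots,x_T)$ is dominated by $(f_r)$ and $\operatorname{osc}\gamma\le a$, then $|\nabla\mathbb E_{P'}[\gamma\mid X_t]|\le\beta_t^a$.*

*(c)* $\displaystyle\sum_iq_i\beta_{t_i}^{a_i}(Y_i)\le N_0\Lambda+\sum_iq_ia_i\big(2+\mu_{t_i}(Y_i)/\rho_i\big)$.

*(d) For date intervals $I=[s,t]$ with disjoint interiors, $\sum_I\sum_e\mu_t(e)v_I(e)\le\Lambda$.*

*Proof.* We construct the kernels backwards in time. Once $P'$ is defined after date $t$, define $M_t$ by (A.1) under $P'$, and put $\mu_t=\nabla M_t$.

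For $t_i=t$, divide $Y_i$ into at most $1+\mu_t(Y_i)/\rho_i$ consecutive bins, on each of which $\operatorname{osc}M_t\le\rho_i$. Let $S_i$ redraw the state from $P_t$ conditioned on its bin, and fix all states outside $Y_i$. In a null bin, use any fixed state of the bin. Set
$$R_t=\Big(1-\sum_{t_i=t}q_i\Big)\mathrm{Id}+\sum_{t_i=t}q_iS_i.$$
This kernel is monotone and preserves $P_t$. Part (a) follows from (A.1).

*Part (b).* Put $\beta_T^a=\nabla f_T$. On proper cuts, with entrywise minima, define
$$\beta_{t-1}^a=\nabla f_{t-1}+\Big[\Big(1-\sum_{t_i=t}q_i\Big)\beta_t^a+\sum_{t_i=t}q_i\min(\beta_t^a\widehat S_i,a)\Big]\widehat P_{t-1,t}.$$
Use backward induction. The direct dependence of $\gamma$ on $x_{t-1}$ contributes at most $\nabla f_{t-1}$. With that argument fixed, its conditional mean $g(x_t)$ has $|\nabla g|\le\beta_t^a$ and $\operatorname{osc}g\le a$. Thus $|\nabla S_ig|\le\min(\beta_t^a\widehat S_i,a)$, and (A.2) completes the induction.

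*Part (c).* The dual $\widehat S_i$ sends a cut inside a bin to one of the two cuts bounding that bin. It fixes all other cuts. There are at most $2+\mu_t(Y_i)/\rho_i$ bounding cuts, so
$$\|\min(\beta_t^a\widehat S_i,a)\|\le\|\beta_t^a\|-\beta_t^a(Y_i)+a\big(2+\mu_t(Y_i)/\rho_i\big).$$
Use this bound when $a_i=a$, and the bound $\|\beta_t^a\|$ otherwise. Summing the recursion over dates gives
$$0\le\|\beta_0^a\|\le\Lambda-\sum_{a_i=a}q_i\Big[\beta_{t_i}^a(Y_i)-a\big(2+\mu_{t_i}(Y_i)/\rho_i\big)\Big].$$
Now sum over the values of $a$.

*Part (d).* Run the dual of $P'$ from the cut $e$ at date $t$, and let $Z_r$ be its position at date $r$. These positions form a martingale in $[0,1]$ as $r$ decreases. If $r\in I$ and $z(e')\le z(e)-\kappa$, then
$$P'(X_r\notin e',X_t\in e)=\mathbb E(z(e')-Z_r)^+\le\frac{\operatorname{Var}Z_r}{4\kappa}\le\frac{\operatorname{Var}Z_s}{4\kappa}.$$

The same event is no more likely under $P$. To see this, insert the kernels $R_u$, $r<u\le t$, in decreasing order of $u$. Each insertion replaces an expression $\int fg\,dP_u$ by $\int f\,R_ug\,dP_u$. Here $f=P(X_r\notin e'\mid X_u)$ is nonincreasing and $g$ is nondecreasing. By Chebyshev's association inequality within each bin, the expression cannot decrease. The other event in the definition of $v_I$ is symmetric. Hence $v_I(e)\le\operatorname{Var}Z_s$.

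Finally, start a dual chain with mass $\nabla f_r(e)$ from every proper cut at every date $r$. The total mass is at most $\Lambda$. By (A.2), $\mu_t$ is the expected mass on the proper cuts at date $t$. For each dual chain, the expected squared increments of position over nonoverlapping intervals sum to at most one. This proves (d). ∎

## B Proof of Theorem 3.1

*Step 1 (finite state spaces).* Padding the curves with zeros, we may assume that $T=2^J$. This costs a factor of two.

Attach an independent uniform variable to each $X_t$, and order the pairs lexicographically. Both chains remain monotone in both directions, and their marginals become atomless. Each new rectangle probability is a combination of at most nine old ones, with coefficients in $[0,1]$ common to $P$ and $Q$. By the triangle inequality in $\mathbb R^9$, the discrepancy is at most $3\Delta$.

Partition each state space into finitely many order intervals, each of mass at most $\eta$ under both laws and with original values varying by at most $\eta$. At every date, redraw the state conditionally on its interval. The intervals then form a Markov chain that is monotone in both directions.

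Insert these redraws in increasing order of date. By (A.1), each changes the mean of a dominated function by at most $\eta\sum_t\operatorname{osc}f_t$. Thus $W^{(1)}$ and all rectangle probabilities change by $O(T\eta)$, and $\eta$ is arbitrary.

After enlarging $\Delta$ by a constant factor, we may therefore assume that:

- the spaces $E_t$ are finite, and their atoms have mass at most $\Delta$;
- the value of the curve at date $t$ is $V_t(X_t)$, where $V_t:E_t\to[0,1]$ is nondecreasing.

Define the kernels at null states by copying the nearest non-null state below, or above if there is none below. This preserves monotonicity. By Kantorovich duality, it suffices to bound $Q\phi-P\phi$ for $\phi$ dominated by $(V_t/T)$.

Put $N=\log(2T/\Delta)$, and let $\delta\in[\Delta^{2/3},2\Delta^{2/3})$ be a power of two. We may assume that $100\Delta\le\delta\le1/4$, since otherwise the theorem is trivial. Write $u_t(x)=P(X_t\le x)$ and $U_t=u_t(X_t)$. Rectangle probabilities under $P$ and $Q$ differ by at most $2\Delta$. Thus, under either law,
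$$|\Pr(U_t\le u)-u|\le3\Delta\qquad(0\le u\le1).\tag{B.1}$$

For a dyadic date interval $I=[s,t]$, define $\phi^I$ by evaluating $\phi$ after the replacements
$$x_r\ \longmapsto\ \iota_{s,r}(x_s):=\min\{y:u_r(y)\ge u_s(x_s)\}\qquad(s<r<t).$$
Then $\phi^I$ ignores the dates strictly inside $I$. Every $\phi^I$ is dominated by
$$f_s=\frac1T\Big(V_s+\sum_{\text{dyadic }[s,t]}\ \sum_{s<r<t}V_r\circ\iota_{s,r}\Big),\qquad\sum_s\operatorname{osc}f_s\le CN.$$

*Step 2 (cells and blocks).* A *cell* is a dyadic interval $D=[b,b+h]\subset[0,1]$ with $h\ge\delta$. Its *window* is $[b-3h,b+4h]$. Let $a=a_{I,D}$ be the least power of two that is at least
$$\frac1T\sum_{r\in I}\Big(h+\operatorname{osc}\{V_r(x):b-3h\le u_r(x)\le b+5h\}\Big).$$
These numbers lie in $[\delta/T,8]$, so they take $O(N)$ values. Their sum over intervals $I$ of one length and cells of one length is $O(1)$, because the $V_r$ are monotone and the enlarged windows have bounded overlap. Hence
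$$\sum_{I,D}a_{I,D}\le CN^2.\tag{B.2}$$

Fix $I=[s,t]$ and $D$. For $y\in E_t$ with $u_t(y)$ in the window, put
$$\sigma(y)=\begin{cases}\max_{r\in I}P(U_r\le b+h/4,\ X_t\ge y),&u_t(y)\ge b+h/2,\\ \max_{r\in I}P(U_r\ge b+3h/4,\ X_t\le y),&u_t(y)<b+h/2.\end{cases}$$
Round $\max\{\delta,\min(h,\sigma(y))\}$ up to a power of two, and call the result $\pi(y)$. It is monotone on each of the two halves. Its level sets within the halves form $O(N)$ intervals, the *right blocks* of $(I,D)$. A block $Y$ has a level $\pi=\pi(Y)\in[\delta,h]$, and is *active* if $\pi>\delta$. Define *left blocks* in the same way, with $X_s$ in place of $X_t$.

We need two facts about blocks. Let $\mathcal E$ be the event that $U$ is in the window at both ends of $I$, and visits both $[0,b]$ and $[b+h,1]$ during $I$. Under $P$ and under $Q$,
$$\Pr(\mathcal E,\ X_t\in Y)\le C\pi(Y).\tag{B.3}$$

By (B.1), the window has probability at most $8h$, which settles the case $\pi=h$. Otherwise, take $Y$ in the upper half, with least state $y$. If $r\in I$ and $u_r(x)\le b$, monotonicity gives
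$$\Pr(X_t\ge y\mid X_r=x)\le\Pr(X_t\ge y\mid b<U_r\le b+h/4)\le\frac{\pi+2\Delta}{h/4-6\Delta}\le\frac{16\pi}h.$$
Apply this at the first visit to $[0,b]$ during $I$, and multiply by the probability that $U_s$ is in the window. The lower half is symmetric.

The second fact is that every cut $e$ separating two states of an active right block satisfies
$$v_I(e)\ge h\pi/8.\tag{B.4}$$
Indeed, $\sigma>\pi/2$ on the block. Take $e'=\{U_r>b+h/4\}$ in the upper half and $e'=\{U_r\ge b+3h/4\}$ in the lower half, with $r$ attaining the maximum in $\sigma$. Under either law, the positions of $e$ and $e'$ differ by at least $h/4-5\Delta\ge h/8$. The relevant probability is at least $\pi/2-2\Delta\ge\pi/4$.

Reversing time gives (B.3) for left blocks. It also gives (B.4) for active left blocks, with $v_I$ computed from the reversal of $Q$.

*Step 3 (regularization).* Apply Lemma A.2 to $P$ and the active right blocks of all pairs $(I,D)$, with
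$$a=a_{I,D},\qquad q=\frac{c_0\sqrt{\delta\pi}}N,\qquad\rho=\frac{\delta a}{hq}.$$
For one interval $I$, the sum of $\sqrt{\delta\pi}$ over its blocks is at most $C\sum_hh^{-1}\sqrt{\delta h}\le C$. At most $J+1$ intervals end at any date. The hypothesis on the $q_i$ therefore holds for a small absolute constant $c_0$.

Each cut at the end of $I$ lies inside $O(N)$ blocks of $I$. Apply Lemma A.2(d) to each length of $I$ and use (B.4). This gives
$$\sum_{\text{active }Y}h\pi\,\mu_t(Y)\le CN^3.$$
Lemma A.2(c) and (B.2) now yield
$$\sum_{\text{active }Y}q\,\beta_t^a(Y)\le CN^2+2\sum qa+\frac{c_0^2}{N^2}\sum h\pi\,\mu_t(Y)\le CN^2.$$

Repeat the construction for the reversal of $Q$ and the active left blocks $Y'$. Call the resulting backward chain $Q'$, and write $\alpha_s^a$ for its weights in Lemma A.2(b). We have shown that
$$\sum_{\text{active }Y}\sqrt{\pi(Y)}\,\beta_t^a(Y)+\sum_{\text{active }Y'}\sqrt{\pi(Y')}\,\alpha_s^a(Y')\le CN^3\delta^{-1/2}.\tag{B.5}$$

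Let $H_r$ be the law that draws $X_r$ from $Q_r$, runs $Q'$ backwards and runs $P'$ forwards. Monotone kernels contract the Kolmogorov distance. So (B.1) holds under $H_r$, before and after each resampling, and also if any resamplings are omitted.

Omit forward resamplings in increasing order of date, and backward ones in decreasing order. By Lemma A.2(a), each block changes the mean of a function dominated by $(f_t)$ by at most $8hq\rho=8\delta a$. By (B.2), these costs total at most $CN^3\delta$. Applying (A.1) to the initial law as well, we obtain
$$|Q\phi-P\phi|\le|(H_T-H_0)\phi|+CN^3\delta.\tag{B.6}$$

*Step 4 (dyadic decomposition).* Put $\partial_I=H_t-H_s$. This is additive over the two halves of $I$, and $\phi^I=\phi$ when $I$ has length one. Telescoping over lengths gives
$$(H_T-H_0)\phi=\partial_{[0,T]}\phi^{[0,T]}+\sum_{I'}\partial_{I'}(\phi^{I'}-\phi^I).\tag{B.7}$$
The sum is over dyadic intervals $I'\ne[0,T]$, and $I$ denotes the parent of $I'$.

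In each term, omit the resamplings attached to transitions within $I$. In the first term, omit all of them. A transition belongs to $J+1$ dyadic intervals, so Step 3 bounds the total change by $CN^4\delta$. The first term now involves only two dates, and Lemma A.1 will bound it by $CN\Delta$.

To apply that lemma we compare three laws of a pair $(X_{s'},X_{t'})$: its law under $P$, its law under $Q$, and $Q_{s'}(dx)P_{s',t'}(x,dy)$. For intervals $A,B$, the function $\mathbf 1_A(x)P_{s',t'}(x,B)$, extended by zero, has total variation at most four. Decomposing its level sets writes it as $\sum_k\lambda_k\mathbf 1_{A_k}$, with intervals $A_k$, $\lambda_k\ge0$ and $\sum_k\lambda_k\le2$. The square roots of its integrals under $P_{s'}$ and $Q_{s'}$ thus differ by at most $\sqrt2\Delta$. The three pair laws therefore have mutual rectangle discrepancy at most $3\Delta$.

*Step 5 (one term).* Fix a half $I'=[s',t']$ of $I=[s,t]$, and put $\psi=\phi^{I'}-\phi^I$. The two laws being compared differ in the distribution of $(x,y)=(X_{s'},X_{t'})$. Given this pair, they generate the dates outside $I'$ in the same way. The function $\psi$ ignores the dates strictly inside $I'$.

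Generate the other half of $I$ by the quantile coupling, with uniforms $\omega$. This half runs forwards under $P$ if $I'$ is the left half, and backwards under $Q$ otherwise. For fixed $\omega$, the states on $[s,s']$ are nondecreasing functions of $x$. Those on $[t',t]$ are nondecreasing functions of $y$.

Consider the interval between the least and greatest values of $U$ on $[s,s']\cup[t',t]$.

- If it contains a cell, the *type* of the path is the longest such cell $D$, taking the lowest in case of a tie. The interval has length less than $4h$ and lies in the window of $D$. Hence $|\psi|\le a_{I,D}$, whatever the path does outside $I$.
- If it contains no cell, its length is less than $2\delta$. Then $|\psi|\le a_{I,D}$ for a cell $D$ of length $\delta$ containing $U_s$. By (B.1), these paths contribute at most $C\delta\sum_Da_{I,D}$.

Fix a type $D$, a left block $Y'$ and a right block $Y$, and write $a=a_{I,D}$. Let $\mathcal R_\omega$ be the set of pairs $(x,y)$ that give type $D$, $X_s\in Y'$ and $X_t\in Y$.

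Membership in $\mathcal R_\omega$ is decided by comparing a bounded number of nondecreasing functions of $x$, or of $y$, with a bounded number of thresholds. These functions are $X_s$, $X_t$ and the extremes of $U$ on the two pieces. Therefore $\mathcal R_\omega$ is a disjoint union of $O(1)$ rectangles.

Put $g_\omega(x,y)=\mathbb E[\psi\mid x,y,\omega]$. On each of these rectangles, $g_\omega$ satisfies the hypothesis of Lemma A.1 with
$$V=C\{a+\alpha_s^a(Y')+\beta_t^a(Y)\}.$$
To verify this, vary its three inputs separately.

- The values within $I$ at which $\phi$ is evaluated are monotone in $x$ or in $y$, and their states stay in the enlarged window. They contribute oscillation $O(a)$.
- As a function of the path after $t$, $\psi/2$ is dominated by $(f_r)$ and has oscillation at most $a$. By Lemma A.2(b), the effect of the starting state $X_t$ on its mean is bounded cut by cut by $\beta_t^a$.
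- The same argument for the path before $s$ gives $\alpha_s^a$.

Let $\pi_*=\min\{\pi(Y'),\pi(Y)\}$. Take $\nu$ to be the pair law under $P$ if $I'$ is the left half, and under $Q$ otherwise. Then $\nu$ and $\omega$ generate the dates $[s,s']\cup[t',t]$ from that single chain. By (B.3),
$$\mathbb E_\omega\nu(\mathcal R_\omega)\le C\pi_*.$$
The same bound holds for the other two pair laws, because $\nu'\le2\nu+18\Delta^2$ on rectangles.

If $\pi_*=\delta$, this pair of blocks contributes at most $Ca\delta$. Otherwise both blocks are active. Lemma A.1 and Jensen's inequality then bound the contribution by
$$CN\Delta\Big\{a+\sqrt{\pi(Y')}\,\alpha_s^a(Y')+\sqrt{\pi(Y)}\,\beta_t^a(Y)\Big\}.\tag{B.8}$$

*Step 6 (assembly).* For each $(I,D)$, only $O(N)$ pairs of blocks have $\pi_*=\delta$. By (B.2), these pairs and the paths without a type contribute at most $CN^3\delta$ in total.

Each active block occurs in $O(N)$ terms of the form (B.8). By (B.2) and (B.5), these terms sum to at most $CN^5\Delta\delta^{-1/2}$. Together with (B.6) and Step 4, this gives
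$$|Q\phi-P\phi|\le C\big(N^4\delta+N^5\Delta\delta^{-1/2}\big)\le CN^5\Delta^{2/3}.\qquad∎$$

## C Proofs of the Statistical Results

### C.1 Proof of Theorem 3.2

We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with shatter coefficient $S$, each of $\sup(F-F_n)/\sqrt F$ and $\sup(F_n-F)/\sqrt{F_n}$ exceeds $u$ with probability at most $4S(2n)e^{-nu^2/4}$.

For rectangles at all pairs of dates, $S(2n)\le(T+1)^2(2n+1)^4$. Hence
$$\Delta(F_n,F)\le C\sqrt{\log(nT)/n}$$
with probability at least $1-1/n$. Since $F$ is a candidate in (1), we have $\Delta(\widetilde F,F)\le2\Delta(F_n,F)+1/n$.

Theorem 3.1 gives the probability bound for $p=1$, and $W^{(1)}\le1$ gives the bound in expectation. Finally, $\|x\|_p\le\|x\|_1^{1/p}$ when all $|x_t|\le1$. Jensen's inequality then gives $W^{(p)}\le(W^{(1)})^{1/p}$ and the remaining claims. ∎

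### C.2 Proof of Theorem 3.3

*Step 1 (a family of chains).* Let $K$ be a large multiple of 16, and put $z_i=(2i-1)/K-1$. Define a chain $\xi_0,\dots,\xi_{K-1}$ on $\{1,\dots,K\}$, started uniformly, with transitions
$$P_\nu(\xi_k=j\mid\xi_{k-1}=i)=\Big(1-\frac1K\Big)\mathbf 1_{i=j}+\frac1{K^2}\Big[1+\frac{z_iz_j}2+\frac{(-1)^{i+j}}{16}\nu_{k,\lceil i/2\rceil,\lceil j/2\rceil}\Big].$$
The entries of $\nu$ are arbitrary signs when
$$k\in(K/4,3K/4],\qquad i\in(K/4,3K/8],\qquad j\in(5K/8,3K/4],\tag{C.1}$$
and are zero otherwise. There are $K^3/512$ signs, and the transition matrices are doubly stochastic.

Sum the bracket over $j>l$, and compare row $i+1$ with row $i$. The term $z_iz_j/2$ contributes $l(K-l)/K^2$ to the difference. The signs contribute at most $1/8$ in absolute value, and only when $K/4\le l\le3K/4$. In that range the first contribution is at least $3/16$. So the kernel is monotone, and the same argument applies to its transpose.

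The bracket is at least $1/4$. Each transition therefore has chi-squared divergence $O(1/K)$ between any two sign arrays, and $\mathrm{KL}(P_\nu\|P_{\nu'})\le C$.

*Step 2 (separation).* Put $d(\xi,\xi')=K^{-2}\sum_k|\xi_k-\xi'_k|$. Let $\mathcal S$ be the set of paths with exactly one jump, at $k$ from $i$ to $j$, subject to (C.1). Call a path *regular* if all its jump sizes and holding times are at least $\sqrt K$. By a union bound, irregular paths have probability $O(K^{-1/2})$.

Every regular path $\xi'$ different from $\xi\in\mathcal S$ satisfies $d(\xi,\xi')\ge1/(4K)$. There are three cases.

- If $\xi'$ does not jump at $k$, the dates $k-1$ and $k$ contribute at least $j-i\ge K/4$ to the sum.
- If it jumps only at $k$, one of its two levels differs from that of $\xi$ on at least $K/4$ dates.
- If it jumps at $k$ and elsewhere, $\xi$ is constant on the two holding intervals adjacent to the other jump. These contribute at least $K$.

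The Varshamov–Gilbert bound gives $e^{cK^3}$ sign arrays, any two of which differ in at least one eighth of their entries. Holding probabilities do not depend on $\nu$. Each differing entry thus gives two paths in $\mathcal S$ with $P_\nu(\xi)-P_{\nu'}(\xi)\ge cK^{-3}$. Under any coupling of two such laws,
$$\Pr\{d(\xi,\xi')\ge1/(4K)\}\ge\sum_{\xi\in\mathcal S}(P_\nu(\xi)-P_{\nu'}(\xi))^+-CK^{-1/2}\ge c.\tag{C.2}$$

*Step 3 (Part (a)).* Suppose that $T+1\ge K^2$. Assign to each $k$ a consecutive group of $K\lfloor(T+1)/K^2\rfloor$ dates. On group $k$, put
$$X_t=\tfrac12\mathbf 1\{\xi_k>(t\bmod K)\}+\xi_k/(2K),$$
and put $X_t=0$ on the remaining dates. Within a group, $X_t$ is strictly increasing in $\xi_k$, so the law belongs to $\mathcal M_T$.

Counting thresholds gives $\|X-X'\|_p^p\ge2^{-p-1}d(\xi,\xi')$. By (C.2), the laws are $cK^{-1/p}$ apart in $W^{(p)}$. Take $K^3$ to be a sufficiently large constant multiple of $n$, up to rounding. Since the divergence between samples is at most $Cn$, Fano's inequality proves the first claim; see Tsybakov (2009, Chapter 2).

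For the second claim, put $X_t=\xi_k/K$ on groups of $\lfloor(T+1)/K\rfloor$ dates, and hold the final value. Then $\|X-X'\|_1\ge d(\xi,\xi')/2$, and the expected number of jumps is at most one. The same argument applies.

*Step 4 (Part (b)).* If $T\ge C\log n$, there are $4n$ binary words $w^{(i)}$ at mutual $\|\cdot\|_1$ distance at least $1/4$. The curves $w^{(i)}/2+i/(16n)$ are at mutual distance at least $1/16$, and their values are distinct at every date. Every law on these curves is therefore Markov.

Pair the curves, select one from each pair by a fair coin, and let $F$ be uniform on the selected curves. A sample leaves at least half of the pairs unobserved. Two independent posterior draws of $F$ thus disagree on at least a quarter of the pairs on average, so their expected distance is at least $1/64$. By the triangle inequality, every generator has Bayes risk at least $1/128$. ∎

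### C.3 Proof of Corollary 3.1

Condition on the real data, and couple each synthetic curve optimally with a fresh real curve of its class. This gives
$$|R_{\rm syn}-R_{\rm raw}|\le L\sum_k\frac{m_k}m\,W^{(p)}(\widetilde F_k,F_k).$$
Theorem 3.2 proves (a).

For (b), the excess risk is at most twice the supremum over $\theta$ of the error in the mixed empirical risk. Since $n_k+m_k=q_kM$, this error splits into real and synthetic class errors, with weights $n_k/M$ and $m_k/M$. The expected supremum of the real error is $D_k(n_k)$.

The supremum of the synthetic error is $L/m_k$-Lipschitz in each curve. By (a), its mean is at most $D_k(m_k)+L\varepsilon_{n_k}^{1/p}$. Summing proves (b). Also, $D_k(j)$ is at most $L$ times the expected Wasserstein error of an empirical law on a compact set, so it tends to zero as $j\to\infty$. ∎
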